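\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}

\title{Restricted Error Bounds and the Polyak--{\L}ojasiewicz Inequality:\\ A Short Discrete Proof of Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The proximal Polyak--{\L}ojasiewicz inequality and the proximal error bound are two standard routes to linear convergence in composite optimization. Chaudhry, Monod, and Yano showed that they remain equivalent, with explicit constants, on any closed set that is invariant under proximal gradient steps. Their proof follows a subgradient flow and uses a compactness argument to confine it to the set. In this paper, we prove their theorem from two estimates for a single proximal gradient step and a telescoping sum. The argument needs no flow, compactness, or variational principle. It also removes the closedness assumption and improves the constant in one direction. A one-dimensional example shows that the constant in the other direction, which we recover exactly, is optimal.
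\end{abstract}

\section{Introduction}

Linear rates for the proximal gradient method are usually derived from one of two conditions. The Polyak--{\L}ojasiewicz (PL) inequality bounds the objective gap by a measure of stationarity \citep{Polyak1963,Lojasiewicz1963,Karimi2016}, while the error bound (EB) does the same for the distance to the solution set \citep{Luo1993}. Since an algorithm visits only part of the space, it is natural to impose these conditions on a subset $\cK$, where their constants may be much better. \citet[Theorem 2]{Chaudhry2026} proved that the two restricted conditions are equivalent for possibly nonconvex composite objectives, provided that $\cK$ is closed and invariant under proximal gradient steps. The difficult direction is from PL to EB, and most of its proof is spent turning the invariance of $\cK$ under discrete steps into invariance under a continuous flow.

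In this paper, we work with the discrete steps throughout. Let $\nu$ be the restricted PL constant of the objective $F$, and set $r:=\sqrt{2\nu(F-F^*)}$. For any $c\in(0,\nu)$, expanding a square shows that every proximal gradient step $x\mapsto y$ in $\cK$ with a small enough step size satisfies
\[
    c\,\|x-y\|\le r(x)-r(y).
\]
Summing along the iterates bounds the distance to a minimizer, which gives the error bound. The exact constant follows by letting $c\uparrow\nu$ in an inequality between real numbers, so trajectories with different step sizes never have to be compared.

Section~\ref{sec:background} reviews earlier proofs and fixes the setting. Section~\ref{sec:proof} states the theorem and contains its entire proof. Section~\ref{sec:extensions}, on which the proof does not depend, shows that the EB constant is optimal and examines the role of small step sizes. Section~\ref{sec:discussion} closes with two remaining questions.

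\section{Background}
\label{sec:background}

To pass from a PL inequality to an error bound, one must produce a nearby minimizer. In this section, we recall how this has been done before and then introduce the notation.

\subsection{Related Work}

Existing arguments fall into three groups, according to how the minimizer is found.

\paragraph{Subgradient Flows.} The classical method, which goes back to {\L}ojasiewicz, bounds the length of a steepest descent curve \citep{Lojasiewicz1963,Bolte2010}. \citet[Appendix G]{Karimi2016} use it for the global equivalence of the proximal PL and EB conditions. For convex objectives, \citet{Garrigos2023} and \citet{Zhang2020} relate conditions of this type on subsets that are assumed to be invariant under the flow. \citet{Chaudhry2026} deduce flow invariance from discrete invariance, and theirs is the only proof of the restricted theorem that we know. It relies on existence and uniqueness of the flow, its energy identity, Sobolev bounds for interpolated iterates, the Rellich--Kondrachov theorem, and a weak limit in a variational inequality.

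\paragraph{Slopes and Variational Principles.} Flows can be avoided by using the metric slope \citep{Drusvyatskiy2021}. \citet{Liao2024} take this route for weakly convex functions on sublevel sets. It requires a distance estimate based on Ekeland's principle, the identification of the slope with the smallest subgradient norm, and a chain rule for the slope of $\sqrt{F-F^*}$. On a general set $\cK$, one would also need to bound the slope computed within $\cK$. Our proof uses none of these steps.

\paragraph{Finite Length of Descent Sequences.} The closest work to ours is that of \citet{Attouch2013}, who derive finite length of the iterates from a {\L}ojasiewicz-type inequality together with \emph{sufficient decrease} and \emph{relative error} conditions. Related length estimates appear in \citet{Absil2005}, \citet[Section 4.1]{Bolte2017}, and \citet{Gupta2021}. Lemma~\ref{lem:step} below is a form of those two conditions, and the idea of telescoping $\sqrt{F-F^*}$ comes from this literature. We also retain two elementary ideas used by \citet{Karimi2016} and \citet{Chaudhry2026}: evaluating the quadratic model at a minimizer, and taking one step of size $1/L$ to bring in the gradient mapping. Our contribution is to show that these discrete tools prove the whole restricted theorem, with no loss in the constant once the step size is sent to zero.

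\subsection{Problem Setup and Restricted Conditions}

We minimize $F:=f+g$ over $\R^d$, equipped with the Euclidean norm $\|\cdot\|$. The following assumption is in force throughout.

\begin{assumption}[Composite Objective]
\label{ass:regularity}
The function $f:\R^d\to\R$ has an $L$-Lipschitz gradient, where $L>0$, and $g:\R^d\to\R\cup\{+\infty\}$ is convex, proper, and lower semicontinuous. The set $\cX^*$ of minimizers of $F$ is nonempty, and $F^*$ denotes the minimum value.
\end{assumption}

\paragraph{The Proximal Gradient Step.} For $\lambda>0$, the step and the associated \emph{gradient mapping} are
\[
    T_\lambda(x):=\argmin_{z\in\R^d}\Big\{\langle\nabla f(x),z-x\rangle+\frac{1}{2\lambda}\|z-x\|^2+g(z)\Big\},
    \qquad
    \cG_\lambda(x):=\frac{x-T_\lambda(x)}{\lambda}.
\]
Equivalently, $T_\lambda(x)=\prox_{\lambda g}(x-\lambda\nabla f(x))$. The point $y=T_\lambda(x)$ lies in $\dom(F)$, and its first-order optimality condition \citep[Theorem 6.39]{Beck2017} reads
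\begin{equation}
\label{eq:prox}
    g(z)-g(y)\ge\Big\langle\frac{x-y}{\lambda}-\nabla f(x),\,z-y\Big\rangle
    \quad\text{for all } z\in\R^d.
\end{equation}

\paragraph{The Quadratic Model.} For $x\in\dom(F)$, define the model $Q_x$ and the \emph{generalized gradient size} of \citet{Karimi2016} by
\[
    Q_x(z):=\langle\nabla f(x),z-x\rangle+\frac L2\|z-x\|^2+g(z)-g(x),
    \qquad
    \cD_g(x,L):=-2L\min_{z\in\R^d}Q_x(z).
\]
Integrating $\nabla f$ along a segment gives $|f(z)-f(x)-\langle\nabla f(x),z-x\rangle|\le\frac L2\|z-x\|^2$, and hence
\begin{equation}
\label{eq:model}
    F(z)-F(x)\le Q_x(z)\le F(z)-F(x)+L\|z-x\|^2.
\end{equation}

\begin{definition}[Restricted PL and EB Conditions; \citealp{Chaudhry2026}]
Let $\cK\subseteq\R^d$. We say that $F$ satisfies the \emph{$\cK$-restricted proximal PL inequality} with constant $\nu>0$ if
\[
    \tfrac12\cD_g(x,L)\ge\nu\big(F(x)-F^*\big)
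    \quad\text{for all } x\in\cK\cap\dom(F),
\]
and the \emph{$\cK$-restricted proximal EB} with constant $\mu>0$ if
\[
    \dist(x,\cX^*)\le\mu\,\|\cG_{1/L}(x)\|
    \quad\text{for all } x\in\cK\cap\dom(F).
\]
\end{definition}

\section{A Discrete Proof of the Equivalence}
\label{sec:proof}

We first state the theorem. We then record two consequences of \eqref{eq:prox} and deduce both directions from them.

\subsection{The Equivalence Theorem}

Only the direction from PL to EB places a requirement on $\cK$.

\begin{assumption}[Invariance of $\cK$]
\label{ass:invariance}
We have $T_\lambda(\cK)\subseteq\cK$ whenever $0<\lambda\le1/L$.
\end{assumption}

\begin{theorem}[Equivalence of the Restricted Conditions]
\label{thm:main}
Let $\cK\subseteq\R^d$.
\begin{itemize}
    \item[(i)] The $\cK$-restricted proximal EB with constant $\mu$ implies the $\cK$-restricted proximal PL inequality with constant
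    \[
        \nu=\frac{L}{1+2L^2\mu^2}.
    \]
    \item[(ii)] Under Assumption~\ref{ass:invariance}, the $\cK$-restricted proximal PL inequality with constant $\nu$ implies the $\cK$-restricted proximal EB with constant
    \[
        \mu=\frac1L+\frac2\nu.
    \]
\end{itemize}
\end{theorem}

This statement contains Theorem 2 of \citet{Chaudhry2026}. Their part (i) has the smaller, and therefore weaker, constant $L/(1+4L^2\mu^2)$. Their part (ii) has the same constant and additionally assumes that $\cK$ is closed.

\subsection{Estimates for a Single Step}

The length of a step bounds the decrease in the objective from below, and bounds the generalized gradient size at the new point from above.

\begin{lemma}[Sufficient Decrease and Relative Error]
\label{lem:step}
Let $x\in\dom(F)$, $\lambda>0$, $y:=T_\lambda(x)$, and $\delta:=\|x-y\|$. Then
\begin{align}
    F(x)-F(y)\ge-Q_x(y)&\ge\Big(\frac1\lambda-\frac L2\Big)\delta^2, \label{eq:decrease}\\
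    \cD_g(y,L)&\le\Big(\frac1\lambda+L\Big)^2\delta^2. \label{eq:error}
\end{align}
\end{lemma}

\begin{proof}
Taking $z=x$ in \eqref{eq:prox} gives $\langle\nabla f(x),y-x\rangle+g(y)-g(x)\le-\delta^2/\lambda$. Adding $L\delta^2/2$ and using the left inequality in \eqref{eq:model} proves \eqref{eq:decrease}.

Next, let $s:=(x-y)/\lambda+\nabla f(y)-\nabla f(x)$, so that $\|s\|\le(1/\lambda+L)\delta$. By \eqref{eq:prox}, for every $z$,
\[
    Q_y(z)\ge\langle s,z-y\rangle+\frac L2\|z-y\|^2\ge-\frac{\|s\|^2}{2L}.
\]
Thus $\cD_g(y,L)\le\|s\|^2$, which proves \eqref{eq:error}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Direction 1: EB $\Rightarrow$ PL.} Let $x\in\cK\cap\dom(F)$. Inequality \eqref{eq:decrease} with $\lambda=1/L$ gives
\begin{equation}
\label{eq:GD}
    \cD_g(x,L)\ge-2L\,Q_x\big(T_{1/L}(x)\big)\ge\|\cG_{1/L}(x)\|^2.
\end{equation}
For any $x^*\in\cX^*$, the right inequality in \eqref{eq:model} gives
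\[
    -\frac{\cD_g(x,L)}{2L}\le Q_x(x^*)\le F^*-F(x)+L\|x-x^*\|^2.
\]
Taking the infimum over $x^*$, and then applying the EB and \eqref{eq:GD}, we obtain
\[
    F(x)-F^*\le\frac{\cD_g(x,L)}{2L}+L\dist(x,\cX^*)^2\le\frac{1+2L^2\mu^2}{2L}\,\cD_g(x,L).
\]
This proves (i).

\paragraph{Direction 2: PL $\Rightarrow$ EB.} Set $r:=\sqrt{2\nu(F-F^*)}$ and fix $c\in(0,\nu)$. Since $c<\nu$, we can choose $\lambda\in(0,1/L]$ so small that
\begin{equation}
\label{eq:choice}
    2c\Big(\frac1\lambda+L\Big)+c^2\le2\nu\Big(\frac1\lambda-\frac L2\Big).
\end{equation}

\textit{Step 1: Each step decreases $r$ by at least $c$ times its length.} Let $x\in\cK\cap\dom(F)$, $y:=T_\lambda(x)$, and $\delta:=\|x-y\|$. By Assumption~\ref{ass:invariance}, the PL inequality applies at $y$ and gives $r(y)^2\le\cD_g(y,L)$. Hence, by \eqref{eq:error},
\begin{equation}
\label{eq:r}
    r(y)\le\Big(\frac1\lambda+L\Big)\delta.
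\end{equation}
This bound does not use \eqref{eq:choice}, so it holds for every step size in $(0,1/L]$. Expanding the square and applying \eqref{eq:r}, \eqref{eq:choice}, and \eqref{eq:decrease} in turn, we get
\[
    \big(r(y)+c\delta\big)^2
    \le r(y)^2+\Big[2c\Big(\frac1\lambda+L\Big)+c^2\Big]\delta^2
    \le r(y)^2+2\nu\big(F(x)-F(y)\big)
    =r(x)^2.
\]
Taking square roots yields
\begin{equation}
\label{eq:key}
    c\,\|x-T_\lambda(x)\|\le r(x)-r\big(T_\lambda(x)\big)
    \quad\text{for all } x\in\cK\cap\dom(F).
\end{equation}

\textit{Step 2: Summing the steps.} Given $x\in\cK\cap\dom(F)$, define $x_0:=T_{1/L}(x)$ and $x_{k+1}:=T_\lambda(x_k)$. These points all lie in $\cK\cap\dom(F)$, so \eqref{eq:key} telescopes to
\[
    \sum_{k\ge0}\|x_k-x_{k+1}\|\le\frac{r(x_0)}{c}.
\]
The sequence therefore converges to a point $x_\infty$ with $\|x_0-x_\infty\|\le r(x_0)/c$. Its step lengths tend to zero, so $F(x_k)\to F^*$ by \eqref{eq:r}, and $x_\infty\in\cX^*$ by lower semicontinuity. Finally, \eqref{eq:r} with step size $1/L$ gives $r(x_0)\le2L\|x-x_0\|$. Thus
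\begin{equation}
\label{eq:final}
    \dist(x,\cX^*)\le\|x-x_0\|+\frac{r(x_0)}{c}
    \le\Big(1+\frac{2L}{c}\Big)\|x-x_0\|
    =\Big(\frac1L+\frac2c\Big)\|\cG_{1/L}(x)\|.
\end{equation}
Letting $c\uparrow\nu$ proves (ii). \qed

\section{Sharpness and Extensions}
\label{sec:extensions}

We now ask whether the constant in Theorem~\ref{thm:main}(ii) can be lowered, and whether the small step sizes in its proof are needed.

\subsection{Optimality of the Error Bound Constant}

The constant is already attained in one dimension, without any restriction of the domain.

\begin{proposition}[Sharpness]
\label{prop:sharp}
For all $0<\nu<L$, there is an objective on $\R$ that satisfies Assumption~\ref{ass:regularity} and the $\R$-restricted proximal PL inequality with constant $\nu$, and whose smallest $\R$-restricted proximal EB constant is $1/L+2/\nu$.
\end{proposition}

The construction is given in Appendix~\ref{app:sharp}. In it, $f$ is concave along the first step, so that the gradient doubles, and $F$ is an exact quadratic from there to the minimizer.

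\subsection{Invariance Under a Single Step Size}

The iterates of one run of the method with step size $1/L$ form a set that is invariant under $T_{1/L}$, but this set need not satisfy Assumption~\ref{ass:invariance}. The usual concavity estimate for the square root, as in \citet{Absil2005}, covers this case with a larger constant.

\begin{proposition}[Error Bound Along a Trajectory]
\label{prop:single}
Suppose only that $T_{1/L}(\cK)\subseteq\cK$. Then the $\cK$-restricted proximal PL inequality with constant $\nu$ implies the $\cK$-restricted proximal EB with constant $1/L+4/\nu$.
\end{proposition}

\begin{proof}
Let $x\in\cK\cap\dom(F)$, $y:=T_{1/L}(x)$, and $\delta:=\|x-y\|$, and define $r$ as before. The PL inequality and \eqref{eq:GD} show that $\cD_g(x,L)$ is at least both $r(x)^2$ and $L^2\delta^2$, hence at least $L\delta\,r(x)$. Since $y$ minimizes $Q_x$, inequality \eqref{eq:decrease} gives $F(x)-F(y)\ge\cD_g(x,L)/(2L)$. Therefore
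\[
    \nu\delta\,r(x)\le r(x)^2-r(y)^2\le2r(x)\big(r(x)-r(y)\big).
\]
If $r(x)>0$, we divide by $2r(x)$. If $r(x)=0$, then $y=x$ by \eqref{eq:decrease}. In both cases \eqref{eq:key} holds with $\lambda=1/L$ and $c=\nu/2$. Inequality \eqref{eq:r} also holds for this step size, so Step 2 applies and \eqref{eq:final} is the claim.
\end{proof}

Under this weaker invariance, the constant $1/L+2/\nu$ can fail, even for a compact set $\cK$; see Appendix~\ref{app:single}. Any proof of Theorem~\ref{thm:main}(ii) must therefore make use of step sizes smaller than $1/L$.

\section{Discussion}
\label{sec:discussion}

We have shown that the restricted equivalence of the PL and EB conditions follows from the optimality condition \eqref{eq:prox}, the Taylor bound \eqref{eq:model}, and the convergence of sequences of finite length. The subgradient flow served to supply a short path to a minimizer inside $\cK$. The iterates supply such a path directly, and they stay in $\cK$ by hypothesis. Closedness plays no role because the PL inequality is never applied at their limit.

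We leave two quantitative questions for future work:
\begin{itemize}
    \item \textbf{The Constant Along One Trajectory:} Under invariance for the step size $1/L$ alone, the smallest $C$ for which $1/L+C/\nu$ is always an EB constant satisfies $2<C\le4$. We have not determined its value.
    \item \textbf{The Constant from EB to PL:} The proof of Theorem~\ref{thm:main}(i) was chosen for brevity, and we do not claim that its constant is optimal.
\end{itemize}

\appendix

\section{Examples for Section~\ref{sec:extensions}}

This appendix verifies the two one-dimensional examples. Neither is used in the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
Multiplying $f$ and $g$ by $\theta>0$ replaces $(L,\nu,\mu)$ by $(\theta L,\theta\nu,\mu/\theta)$, so we may assume $L=1$ and $0<\nu<1$. Let $a:=2/\nu$ and $M:=2(1+\nu)/(1-\nu)$, and define
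\[
    f(0):=0,\qquad
    f'(t):=\min\{\nu t,\;a+2-t\},\qquad
    g(t):=\begin{cases}M\max\{t-a,0\},&t\le a+1,\\ +\infty,&t>a+1.\end{cases}
\]
The derivative $f'$ is $1$-Lipschitz and has the sign of $t$ on $\dom(F)$. Hence Assumption~\ref{ass:regularity} holds with $\cX^*=\{0\}$ and $F^*=0$.

For $t\le a+1$ we have $t-f'(t)\le a$. The point $t-f'(t)$ therefore minimizes both $g$ and the quadratic part of $Q_t$, which gives
\begin{equation}
\label{eq:example}
    T_1(t)=t-f'(t),\qquad \cD_g(t,1)=f'(t)^2+2g(t).
\end{equation}
For $t\le a$, it follows that $\cD_g(t,1)=\nu^2t^2=2\nu F(t)$. For $t=a+u$ with $0\le u\le1$, the choice of $M$ gives
\[
    \cD_g(t,1)-2\nu F(t)
    =(2-u)^2+2Mu-2\nu\Big(\frac2\nu+2u-\frac{u^2}{2}+Mu\Big)
    =(1+\nu)u^2\ge0.
\]
Thus the PL inequality holds with constant $\nu$, and Theorem~\ref{thm:main}(ii) gives the EB with constant $1+2/\nu$. Equality holds at $t=a+1$, where $\cG_1(t)=1$ and $\dist(t,\cX^*)=1+2/\nu$.
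\end{proof}

\subsection{A Set Invariant Under a Single Step Size}
\label{app:single}

Take $L=1$, and let $g$ be as above but with $a=4$ and $M=8$. Let $f(0):=0$ and $f'(t):=\min\{t/2,\,6-t\}$ for $t\notin(0,4)$. On each interval $[u,2u]$ with $u\in\{2,1,\tfrac12,\dots\}$, set
\[
    f'(t):=\max\Big\{\frac{3u}{2}-t,\;t-u\Big\}.
\]
Each such piece is positive and $1$-Lipschitz, equals $t/2$ at both endpoints, and has integral $9u^2/16$. Hence $f'$ is $1$-Lipschitz on $\R$, we have $\cX^*=\{0\}$ and $F^*=0$, and \eqref{eq:example} still holds. Summing the integrals gives $f(t)=3t^2/16$ for $t\in\{4,2,1,\dots\}$.

Consider the compact set $\cK:=\{0,5\}\cup\{4,2,1,\tfrac12,\dots\}$. It is invariant under $T_1$, since $T_1(5)=4$ and $T_1(t)=t/2$ at its other points. At those other points, $\cD_g(t,1)=t^2/4=\frac43F(t)$, while
\[
    \cD_g(5,1)=17\ge\frac43\cdot\frac{25}{2}=\frac43F(5).
\]
The $\cK$-restricted proximal PL inequality therefore holds with $\nu=2/3$, for which $1/L+2/\nu=4$. However, $\cG_1(5)=1$ and $\dist(5,\cX^*)=5$, so the EB with this constant fails.

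\end{document}
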